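\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Constructing long-short portfolios from ranks:\\ a symmetric convex loss needs one output per pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learn-to-rank strategies fit one or two scores per stock to the observed ranking of returns, then buy the top of the predicted list and sell the bottom. We ask how many outputs a loss function needs if, with unlimited data, it is to find the portfolio of highest expected return. We study a Gaussian one-factor market of $N$ stocks with random loadings, where pairwise majorities always agree with expected returns. For convex losses that treat the stocks symmetrically, the answer is exactly $N(N-1)/2$, for every leg size and with any rule for turning outputs into positions allowed. A loss with $K$ scores per stock can be blind to the whole order of $N-K$ stocks. Hence $N-1$ scores per stock are necessary, and we show that they suffice to find the best stock. Earlier quadratic lower bounds required correct predictions on cyclic preferences, which cannot occur here. For nondegenerate analytic losses the quadratic bound holds without symmetry, and failure has positive measure. Finally, the population optima of ListFold and ListMLE can buy only stocks that are worse than every stock they sell.
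\end{abstract}

\section{Introduction}

Sorting stocks on a signal and holding the spread between the extreme groups has been a basic tool of asset pricing at least since Fama and French \cite{FF}. The positions depend on the signal only through its order. It is therefore natural to train the signal on the order of realized returns and to discard their noisy magnitudes.

Learn-to-rank algorithms do this, and they have performed well in backtests \cite{Song,Poh,Lin}. Since a long-short strategy needs both ends of the list, Song, Liu and Yang \cite{Song} fit two rankers, one for each end. Zhang, Wu and Chen \cite{ZWC} object that the two rankers can disagree, and propose ListFold, a loss that serves both ends with one score per stock. They ask what such a loss targets and leave its consistency for further study. Behind the choice between one score and two lies a general question. \emph{How many scores must a rank loss learn before its minimizer gives the best long-short portfolio?}

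In this paper we study that question in a market that is favorable to ranking. Whenever one stock has a higher expected return than another, it outranks the other more than half of the time. The distribution of the ranks thus determines the optimal portfolio, and no hard rank aggregation problem arises. Any failure comes from the loss.

Our contribution has two parts. First, a convex loss that is symmetric in the stocks needs $\binom N2$ outputs, the size of the full table of pairwise comparisons, and this is exact. If the outputs are scores attached to stocks, each stock needs at least $N-1$ of them. With fewer than $N-k$ scores per stock, where $k$ is the leg size, no positive fraction of the optimal profit can be guaranteed. These statements assume neither smoothness nor the existence of a minimizer, and they allow any rule for choosing positions. Second, for common losses the failure is robust. For nondegenerate analytic losses it occurs on a parameter set of positive measure. For ListFold, ListMLE and the two-ranker method, the long leg can lie entirely below the short leg on an open set of ranking distributions.

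Section \ref{backgrounds} describes the market and earlier work. Section \ref{model} proves the main theorem. Section \ref{portfolio} derives the consequences for portfolios, the upper bounds and the robustness results. Section \ref{conclusion} concludes.

\section{Backgrounds}\label{backgrounds}

\subsection{Factor Strategy}

There are $N\ge2$ stocks. As usual in the study of consistency, we condition on the features available to the learner.

\begin{definition}
A \emph{market} with mean $\mu\in\R^N$ is a random return vector
\begin{equation}\label{market}
r=\mu+\beta F+Z .
\end{equation}
Here the coordinates of $\mu$ are distinct, $F\sim\mathcal N(0,1)$, $Z\sim\mathcal N(0,I_N)$, the random vector $\beta\in\R^N$ takes finitely many values, and $\beta,F,Z$ are independent.
\end{definition}

This is a one-factor model whose loadings depend on an unobserved regime, in the spirit of the conditional CAPM \cite{JW}. Our lower bounds also hold for every larger class of markets.

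Fix $1\le k\le N/2$. A \emph{portfolio} is a pair $(A,B)$ of disjoint sets of $k$ stocks, the long and the short leg. Its expected profit is
\[
\Pi(A,B)=\sum_{i\in A}\mu_i-\sum_{i\in B}\mu_i .
\]
The maximum $\Pi^*$ is attained only by buying the $k$ largest means and selling the $k$ smallest.

The learner observes the ranking $y$ of $r$, where $y(i)$ is the position of stock $i$ and position $1$ is the top. Let $\Y$ be the set of rankings and $\bar y$ the reversal of $y$. Put $s_{ij}(y)=\sgn(y(j)-y(i))$. With $\Phi$ the standard normal distribution function,
\begin{equation}\label{majority}
\E s_{ij}=2\,\E\,\Phi\!\left(\frac{\mu_i-\mu_j}{\sqrt{2+(\beta_i-\beta_j)^2}}\right)-1,
\qquad\text{so}\qquad \sgn\E s_{ij}=\sgn(\mu_i-\mu_j).
\end{equation}
Thus the law of $y$ is strictly stochastically transitive in the sense of \cite{KCS}.

\subsection{Overview of Learn-to-rank}

A \emph{convex loss with $d$ outputs} is a function $\Ls:\R^d\times\Y\to[0,\infty)$ that is convex in its first argument. Its risk in a market is $R(u)=\E\,\Ls(u,y)$. A sequence $(u_n)$ is \emph{minimizing} if $R(u_n)\to\inf R$. A \emph{read-out} is any map from $\R^d$ to portfolios.

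\begin{definition}
A loss is \emph{consistent} if there is a read-out such that, in every market and along every minimizing sequence, the read-out eventually returns the optimal portfolio.
\end{definition}

This is the usual calibration condition \cite{RA}, restricted to the markets \eqref{market}. A permutation $g$ of the stocks acts on rankings by $(gy)(g(i))=y(i)$.

\begin{definition}
A loss is \emph{symmetric} if the permutations of the stocks act linearly on $\R^d$ and $\Ls(gu,gy)=\Ls(u,y)$ for all $g,u,y$. Its \emph{width} is
\[
K=\dim\{u\in\R^d:\tau u=-u\},
\]
where $\tau$ is any transposition.
\end{definition}

In the main example, $u$ is an $N\times K$ table of scores and permutations exchange its rows. Then $d=NK$ and the width is the number of scores per stock. The definition also allows outputs attached to pairs, to larger groups, or to the whole list. We always use an inner product on $\R^d$ that is invariant under the action; one is obtained by averaging.

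Symmetry is built into the usual training procedure. If one scoring function is shared by all stocks and the stocks are listed in random order, any loss has the same expectation as its average over relabellings, and that average is symmetric.

The closest earlier results concern pairwise disagreement, that is, Kendall's distance. Duchi, Mackey and Jordan \cite{DMJ} showed that common convex losses are inconsistent for it even under a low-noise condition. Calauz\`enes, Usunier and Gallinari \cite{CUG}, using symmetrization, ruled out every convex loss that learns one score per item and sorts. Ramaswamy and Agarwal \cite{RA} allowed arbitrary outputs and read-outs and proved a lower bound of order $N^2$. Their bound needs no symmetry, but it requires consistency for all distributions, including those with majority cycles. Restricting the distributions can lower the required dimension exponentially in other problems \cite{AA,Nueve}. For acyclic majorities, a consistent loss with quadratically many outputs is given in \cite{RAT}. We show that this quadratic size is unavoidable for symmetric losses, even when majorities are strict and transitive and only the best stock is wanted.

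\subsection{ListFold}

Let $f_{(l)}$ be the score of the stock observed in position $l$. ListMLE \cite{Xia} and, for even $N$, ListFold \cite{ZWC} are the losses
\[
-\sum_{l=1}^{N}\log\frac{e^{f_{(l)}}}{\sum_{h\ge l}e^{f_{(h)}}}
\qquad\text{and}\qquad
-\sum_{l=1}^{N/2}\log\frac{\psi(f_{(l)}-f_{(N+1-l)})}{\sum_{l\le h\ne h'\le N+1-l}\psi(f_{(h)}-f_{(h')})},
\]
where $\psi$ is the exponential or the sigmoid function. For the sigmoid, the denominators are constant. All three losses are convex, analytic, shift-invariant and symmetric of width $1$. The two-ranker method, called List2MLE in \cite{ZWC}, adds a second ListMLE fitted to $\bar y$ and has width $2$. The consistency theorems of \cite{ZWC} compare rearrangements of a fixed list of scores. Our subject is the minimizer of the expected loss when the ranking is random.

\section{Our Model}\label{model}

\subsection{A Linear Family of Ranking Laws}

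Let $\Lambda$ be the space of antisymmetric $N\times N$ matrices, with the maximum norm $\|\cdot\|$. Permutations act on it by $(gm)_{g(i)g(j)}=m_{ij}$. Write $e_{ij}\in\Lambda$ for the matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Define
\begin{equation}\label{family}
p_m(y)=\frac1{N!}+q_m(y),\qquad
q_m(y)=\frac1{N!}\sum_{l=1}^{N-1}m_{y^{-1}(l),\,y^{-1}(l+1)} .
\end{equation}
Since $q_m(\bar y)=-q_m(y)$, this is a probability law for every $m$ in the open cube $Q=\{\|m\|<1/(N-1)\}$. Also $q_{gm}(gy)=q_m(y)$. We say that $m$ \emph{agrees with} $\mu$ if $\sgn m_{ij}=\sgn(\mu_i-\mu_j)$ for all $i,j$.

\begin{lemma}\label{realize}
Let $\mu$ have distinct coordinates. There is $\varepsilon>0$, depending only on $N$ and $\min_{i\ne j}|\mu_i-\mu_j|$, with the following property. If $m$ agrees with $\mu$ and $\|m\|<\varepsilon$, then $p_m$ is the ranking law of a market with mean $\mu$.
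\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of ranking laws of markets with mean $\mu$. It is convex, because we can mix the laws of $\beta$. We find points of its closure by taking $\beta=sb$ with $b$ fixed and $s\to\infty$. Put
\[
E_y=(\delta_y+\delta_{\bar y})/2,\qquad O_y=\delta_y-\delta_{\bar y}.
\]
If $b$ has distinct coordinates and ranking $y$, the limit is $E_y$.

Call $(y,l)$ a \emph{flag} if the stocks $i,j$ in positions $l,l+1$ of $y$ satisfy $\mu_i>\mu_j$. For a flag, let $y'$ be $y$ with $i,j$ exchanged, and let $\gamma_{ij}=2\Phi((\mu_i-\mu_j)/\sqrt2)-1>0$. Take $b$ ordered as $y$, except that $b_i=b_j$. In the limit, the sign of $F$ decides whether the list is reversed. Independently, $i$ is above $j$ with probability $(1+\gamma_{ij})/2$. The limit law is therefore
\[
P_{y,l}=\tfrac12(E_y+E_{y'})+\tfrac14\gamma_{ij}(O_y-O_{y'}).
\]
Adjacent exchanges connect any two rankings. So the span of all the $E_y$ and $P_{y,l}$ contains $O_y-O_{\bar y}=2O_y$, and is all of $\R^\Y$.

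By \eqref{family}, $q_m=\frac1{N!}\sum_{\rm flags}m_{ij}(\delta_y-\delta_{y'})$. Since $q_m$ changes sign under reversal, it also equals $\frac1{2N!}\sum_{\rm flags}m_{ij}(O_y-O_{y'})$. With $\lambda_{y,l}=2m_{ij}/(N!\,\gamma_{ij})>0$ we get
\[
p_m-\sum_{\rm flags}\lambda_{y,l}P_{y,l}
=p_0-\tfrac12\sum_{\rm flags}\lambda_{y,l}(E_y+E_{y'}).
\]
The right side is invariant under reversal. It is strictly positive once $\varepsilon$ is so small that $\sum\lambda_{y,l}<1/N!$. Hence $p_m$ is a convex combination of all the $E_y$ and $P_{y,l}$ with strictly positive coefficients. It lies in the interior of the closure of $\mathcal A$, relative to the hyperplane of total mass one. A convex set and its closure have the same interior, so $p_m\in\mathcal A$.
\end{proof}

\subsection{Theoretical Analysis}

We first explain the difficulty. The standard lower bound \cite{RA,FFW} observes that the optimality condition at a given output consists of $d$ linear equations in the law of $y$. All laws on this \emph{flat} share a minimizer, and one looks for a law through which no harmless flat of small codimension can pass. Here harmless flats are plentiful. At the law of a market, fixing $\E s_{ij}$ for the $N-1$ neighboring pairs fixes the whole order. At the uniform law, the $N-1$ equations saying that all expected ranks are equal exclude every market.

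We will instead move through a sequence of nearby laws, separating one stock at a time from an exchangeable block. For an example of what this forces, consider the transitive patterns $(m_{12},m_{13},m_{23})=(3,1,1)$ and $(1,3,-1)$. They have the same row sums but order stocks $2$ and $3$ differently. Once stock $1$ is separated, row sums no longer suffice and a new output is needed. The key point is that old outputs cannot be reused after a sufficiently small step.

\begin{theorem}\label{main}
Let $\Ls$ be a symmetric convex loss with $d$ outputs and width $K$. Fix $\nu_1>\dots>\nu_N$ and an interval $I\subseteq\{1,\dots,N\}$ of $t\ge2$ indices. Suppose that
\begin{equation}\label{small}
d<\binom N2-\binom{t-1}2\qquad\text{or}\qquad K\le N-t .
\end{equation}
Then there are $t!$ markets, one for each mean vector obtained from $\nu$ by permuting the entries in $I$, and a single sequence $(u_n)$ that is minimizing in all of them.
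\end{theorem}

The proof uses two lemmas. Write $R_m$ for the risk under $p_m$, and put
\[
H(m)=\inf_uR_m(u),\qquad m\in Q.
\]
Since $R_m(u)$ is affine in $m$, the function $H$ is finite and concave, hence continuous. By symmetry, $H(gm)=H(m)$. Let $c=1/(2N)$.

\begin{definition}
Let $\|m\|<c$. A subspace $X\subseteq\Lambda$ is \emph{rigid at $m$} if
\[
H(m+z)+H(m-z)<2H(m)\qquad\text{for all }z\in X\text{ with }\|z\|=c.
\]
\end{definition}

Because the length $c$ is fixed, continuity and compactness show that \emph{a subspace that is rigid at $m$ is rigid at all points near $m$}.

\begin{lemma}\label{count}
If $X$ is rigid at $m$, then $\dim X\le d$. If in addition a transposition $\tau$ satisfies $\tau m=m$ and $\tau z=-z$ for all $z\in X$, then $\dim X\le K$.
\end{lemma}

\begin{proof}
This is a version of the flat argument of \cite{RA,FFW}. For $\eta>0$ let
\[
H_\eta(m')=\min_u\{R_{m'}(u)+\eta|u|^2\}.
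\]
These functions are concave and continuous on $Q$, and they decrease to $H$ as $\eta\downarrow0$. By Dini's theorem the convergence is uniform on $\{\|m'\|\le2c\}$.

Let $u$ be the unique minimizer defining $H_\eta(m)$. By the subdifferential sum rule there are $V_y\in\partial_u\Ls(u,y)$ with
\begin{equation}\label{foc}
\sum_yp_m(y)V_y+2\eta u=0 .
\end{equation}
Define the linear map $J:\Lambda\to\R^d$ by $Jz=\sum_yq_z(y)V_y$. If $\dim X>d$, there is $z_\eta\in X$ with $\|z_\eta\|=c$ and $Jz_\eta=0$. Then \eqref{foc} also holds at $m\pm z_\eta$, so $u$ is the regularized minimizer there too. Hence
\[
H_\eta(m+z_\eta)+H_\eta(m-z_\eta)=2H_\eta(m).
\]
A limit point of $z_\eta$ as $\eta\to0$ contradicts rigidity.

For the second claim, uniqueness gives $\tau u=u$. By symmetry, the vectors $\tau V_{\tau y}$ also belong to $\partial_u\Ls(u,y)$ and satisfy \eqref{foc}. Replacing $V_y$ by $(V_y+\tau V_{\tau y})/2$, we may assume that $V_{\tau y}=\tau V_y$. Then $J\tau=\tau J$, so $J$ maps $X$ into the $K$-dimensional space $\{v:\tau v=-v\}$. If $\dim X>K$, we find $z_\eta$ and reach the same contradiction.
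\end{proof}

\begin{lemma}\label{flat}
For $m\in Q$, let $W(m)$ be the set of $z\in\Lambda$ such that
\[
H(m+sz)+H(m-sz)=2H(m)
\]
for some $s>0$ with $m\pm sz\in Q$. Then $W(m)$ is a subspace, and it is invariant under every permutation that fixes $m$. If $(u_n)$ is minimizing at $m$ and $z\in W(m)$, then $(u_n)$ is minimizing at $m+sz$ for all sufficiently small $s$.
\end{lemma}

\begin{proof}
Invariance follows from that of $H$. Fix a sequence $(u_n)$ that is minimizing at $m$. The regret $\Delta_n(m')=R_{m'}(u_n)-H(m')$ is nonnegative and convex in $m'$. So $C=\{m'\in Q:\Delta_n(m')\to0\}$ is a convex set containing $m$. Since the risk is affine in $m'$,
\[
\Delta_n(m+sz)+\Delta_n(m-sz)-2\Delta_n(m)=2H(m)-H(m+sz)-H(m-sz).
\]
Thus $z\in W(m)$ if and only if $m\pm sz\in C$ for some $s>0$. The remaining claims follow from the convexity of $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
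Let $\varepsilon\le c$ be given by Lemma \ref{realize} for $\nu$; it also serves for every rearrangement of $\nu$. Put $h=N-t$ and choose intervals
\[
\{1,\dots,N\}=T_0\supset T_1\supset\dots\supset T_h=I\supset T_{h+1},
\]
where $T_j$ is obtained from $T_{j-1}$ by deleting an endpoint $x_j$. Let $X_j\subseteq\Lambda$ consist of the matrices that vanish on $T_j\times T_j$. For $0\le j\le h$, call $m\in X_j$ a \emph{stage-$j$ point} if
\begin{itemize}
\item[(i)] $\|m\|<\varepsilon$, and $\sgn m_{ab}=\sgn(\nu_a-\nu_b)$ unless both $a,b\in T_j$;
\item[(ii)] $m$ is fixed by all permutations of $T_j$;
\item[(iii)] $X_j$ is rigid at $m$.
\end{itemize}
The origin is a stage-$0$ point, because $X_0=\{0\}$.

\medskip\noindent\emph{Step 1: advancing.} Suppose that $j<h$, that $m$ is a stage-$j$ point, and that $X_{j+1}$ is rigid at $m$. With $x=x_{j+1}$, put
\[
m'=m+\delta\sum_{b\in T_{j+1}}\sgn(\nu_x-\nu_b)\,e_{xb}.
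\]
The signs in this sum are all equal, since $x$ is an endpoint of $T_j$. So $m'$ is fixed by all permutations of $T_{j+1}$. For small $\delta>0$ we have $\|m'\|<\varepsilon$, and $X_{j+1}$ is still rigid at $m'$. Hence $m'$ is a stage-$(j+1)$ point.

\medskip\noindent\emph{Step 2: the process must stop.} Suppose that $X_{h+1}$ is rigid at a stage-$h$ point $m$. Lemma \ref{count} gives
\[
d\ge\dim X_{h+1}=\binom N2-\binom{t-1}2 .
\]
Take $a=x_{h+1}$ and $b\in T_{h+1}$. The transposition $(a\,b)$ fixes $m$, and it negates the $h+1$ linearly independent elements
\[
e_{ab},\qquad e_{x_la}-e_{x_lb}\quad(1\le l\le h)
\]
of $X_{h+1}$. Their span is rigid, so Lemma \ref{count} also gives $K\ge N-t+1$. Together these contradict \eqref{small}.

By Steps 1 and 2, for some $j\le h$ there is a stage-$j$ point $m$ at which $X_{j+1}$ is not rigid. Fix it, and write $T=T_j$ and $x=x_{j+1}$.

\medskip\noindent\emph{Step 3: one flat direction gives many.} Since $H$ is concave and $X_{j+1}$ is not rigid, some $z\in X_{j+1}$ with $\|z\|=c$ satisfies $H(m+z)+H(m-z)=2H(m)$. Thus $z\in W(m)$, and $z\notin X_j$ by (iii). The restriction $z_T$ of $z$ to $T\times T$ is therefore nonzero and supported on pairs containing $x$. Choose $a\in T\setminus\{x\}$ with $z_{ax}\ne0$. This is the only nonzero entry in row $a$ of $z_T$.

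Let $W_T$ be the space of restrictions of elements of $W(m)$ to $T\times T$. By (ii) and Lemma \ref{flat}, it is invariant under the permutations of $T$. Average $z_T$ over the permutations of $T$ that fix $a$. Entries not involving $a$ cancel by antisymmetry, and we obtain
\[
\frac{z_{ax}}{|T|-1}\sum_{b\in T\setminus\{a\}}e_{ab}\in W_T .
\]
The sum is the matrix $(v_b-v_{b'})_{b,b'\in T}$ for $v$ the indicator of $a$. By permuting and taking linear combinations, $W_T$ contains this matrix for every $v\in\R^T$. (These are the gradient flows of \cite{JLYY}.)

\medskip\noindent\emph{Step 4: the markets.} Let $(u_n)$ be minimizing at $m$, and let $\mu$ be obtained from $\nu$ by permuting the entries in $I\subseteq T$. By Step 3 there is $z^\mu\in W(m)$ with $z^\mu_{ab}=\mu_a-\mu_b$ for all $a,b\in T$. Consider $m+sz^\mu$ for small $s>0$. On $T\times T$ it has the signs of $\mu_a-\mu_b$, because $m$ vanishes there. On the other pairs it keeps the signs in (i), and these are the same for $\mu$ and $\nu$ because $T$ is an interval. Its norm is below $\varepsilon$. By Lemma \ref{realize}, $p_{m+sz^\mu}$ is the ranking law of a market with mean $\mu$. By Lemma \ref{flat}, $(u_n)$ is minimizing in that market.
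\end{proof}

\begin{remark}
If the risk attains its minimum under every law of full support, the sequence can be taken constant. The $t!$ markets then share an exact minimizer.
\end{remark}

\section{Portfolio studies}\label{portfolio}

\subsection{Performance}

\begin{corollary}\label{profit}
Let $\Ls$ be a symmetric convex loss with $d$ outputs and width $K$.
\begin{itemize}
\item[(a)] If $\Ls$ is consistent, even for the long leg alone, then $d\ge\binom N2$ and $K\ge N-1$.
\item[(b)] Let $K<N-k$. For every read-out and every $\delta>0$, some market has a minimizing sequence along which $\Pi\le\delta\,\Pi^*$.
\item[(c)] Let $K<k$ and $N\ge2k+K$. Then the same holds with $\Pi\le(-1+K/k+\delta)\,\Pi^*$.
\end{itemize}
\end{corollary}

\begin{proof}
In each case apply Theorem \ref{main}, and pass to a subsequence along which the read-out is a fixed portfolio $(A,B)$.

(a) If either inequality fails, take $I=\{k,k+1\}$. The two markets have different optimal long legs, so $A$ is wrong in one of them.

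(b) Take $I=\{1,\dots,k+1\}$, and take $\nu$ within $\kappa$ of $(1,0,\dots,0)$ in each coordinate. Some stock in $I$ is not in $A$. In a market that gives it the largest mean, $\Pi\le2k\kappa$ and $\Pi^*\ge1-2k\kappa$. Choose $\kappa$ small.

(c) Take $I=\{1,\dots,N-K\}$, and take $\nu$ within $\kappa$ of the vector with $k$ ones followed by zeros. We have $|I\setminus A|\ge k$ and $|I\cap B|\ge k-K$. So one of the markets gives the $k$ largest means to a subset of $I\setminus A$ that contains $I\cap B$. There $\Pi\le-(k-K)+2k\kappa$ and $|\Pi^*-k|\le2k\kappa$. Again choose $\kappa$ small.
\end{proof}

The experiment in \cite{ZWC} has $N=80$ and $k=8$. At that size, consistency requires $3160$ outputs and width $79$, and any guaranteed positive share of $\Pi^*$ requires width $72$. The worst-case ratio $\Pi/\Pi^*$ is at most $-7/8$ with one score per stock, and at most $-3/4$ with two.

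\begin{remark}
By \eqref{majority}, the order of $\mu$ is the unique minimizer of expected Kendall distance, and the best stock is the Condorcet winner. Part (a) therefore also applies to both of these targets on the class of strictly stochastically transitive laws. The loss in Theorem \ref{upper}(a) below recovers all pairwise majorities, so the bounds are exact there too.
\end{remark}

\subsection{Scoring Function}

We now show that both bounds in Corollary \ref{profit}(a) are attained. Part (a) of the next theorem is the known pairwise least-squares construction \cite{RAT}. Part (b) places a weighted form of Nanson's elimination rule \cite{Nanson} inside a single convex loss.

\begin{theorem}\label{upper}
\begin{itemize}
\item[(a)] For every $k$ there is a consistent symmetric convex loss with $d=\binom N2$ and $K=N-1$.
\item[(b)] There is a smooth, strongly convex, symmetric loss with $k(N-1)$ scores per stock that is consistent for the long leg. Twice as many scores suffice for both legs. In particular, the least number of scores per stock needed to find the best stock is exactly $N-1$.
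\end{itemize}
\end{theorem}

\begin{proof}
(a) On $\Lambda$ take $\Ls(u,y)=\sum_{i<j}(u_{ij}-s_{ij}(y))^2$. The matrices negated by $(a\,b)$ are spanned by $e_{ab}$ and the $N-2$ matrices $e_{al}-e_{bl}$, so the width is $N-1$. Every minimizing sequence converges to $(\E s_{ij})$. By \eqref{majority}, sorting the stocks by the number of positive entries in their rows eventually gives the order of $\mu$.

(b) Let $\theta(x)=e^{-1/x}$ for $x>0$ and $\theta(x)=0$ otherwise. Give stock $i$ a score $u_{ihl}$ for each phase $h\le k$ and round $l\le N-1$. Define
\[
w_{jhl}(u)=\prod_{h'<h}\Big(\sum_{l'=1}^{N-1}\theta(-u_{jh'l'})\Big)\prod_{l'<l}\theta(u_{jhl'}),
\]
\[
\Ls(u,y)=1+\tfrac12|u|^2-\eta\sum_{h,l}\sum_{i,j}w_{jhl}(u)\,s_{ij}(y)\tanh u_{ihl}.
\]
The last sum and its first two derivatives are bounded. So for small $\eta>0$ the loss is nonnegative and strongly convex. It is symmetric by construction.

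At the minimizer $u$ of the risk,
\[
u_{ihl}=\eta\tanh'(u_{ihl})\,b_{ihl}+\eta\,\xi_{ihl},\qquad b_{ihl}=\sum_jw_{jhl}(u)\,\E s_{ij},
\]
where $\xi_{ihl}$ collects the terms that come from differentiating the weights. Each such term contains a factor $\theta'(\pm u_{ihl})$. Hence $|\xi_{ihl}|\le C|u_{ihl}|$, with $C$ depending only on $N$ and $k$. Taking $\eta<1/C$ gives
\[
\sgn u_{ihl}=\sgn b_{ihl},
\]
including when one side is zero.

We claim that the stocks with a negative score in phase $h$ are exactly those outside the best $h$. Let $S_l=\{j:w_{jhl}(u)>0\}$. By induction on $h$, the set $S_1$ consists of all but the best $h-1$ stocks. Let $i^*$ be its best member. By \eqref{majority}, the best $h$ stocks have $b_{ihl}\ge0$ in every round.

While $S_l$ contains $i^*$ and another stock, $i^*$ gets a positive score and the worst member of $S_l$ gets a negative one. The next set is then a proper subset that still contains $i^*$. If $S_l=\{i^*\}$ for some $l\le N-1$, every stock worse than $i^*$ gets a negative score in that round. Otherwise $|S_l|=N-l+1$ for all $l\le N-1$. Then each round removes just the worst member, and every stock other than $i^*$ is the worst member of some $S_l$. This proves the claim.

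Let the read-out buy the $k$ stocks with the largest values of $\min_lu_{ikl}$. At the minimizer this value is nonnegative for the best $k$ stocks and negative for the others. So the read-out is correct in a neighborhood of the minimizer, and strong convexity gives consistency. A second copy of the loss, applied to $\bar y$, finds the short leg. The last assertion follows from Corollary \ref{profit}(a).
\end{proof}

\subsection{Robustness}

Theorem \ref{main} produces particular markets, and one may ask whether they are exceptional. The next result shows that for analytic losses failure is not confined to a null set. It does not assume symmetry. It applies to ListFold, ListMLE and List2MLE once each score vector is normalized to sum to zero.

\begin{theorem}\label{analytic}
Let $\Ls$ be a convex loss with $d$ outputs that is real-analytic in $u$. Suppose that $R_0$ has a minimizer with positive definite Hessian. Then there is a set $G$ of at most $d$ pairs of stocks with the following property.

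Let $\mu,\mu'$ order each pair in $G$ in the same way but have different optimal portfolios. For any read-out, there is a set of $m\in\Lambda$ of positive outer Lebesgue measure such that $p_m$ comes from a market with mean $\mu$ or $\mu'$, and the read-out of the unique minimizer is not optimal in that market. Such $\mu,\mu'$ exist whenever $d<\binom N2$.
\end{theorem}

\begin{proof}
Let $M=\binom N2$ and identify $\Lambda$ with $\R^M$. By the implicit function theorem and convexity, $R_m$ has a unique minimizer $u(m)$ that is analytic on some cube $Q_0=\{\|m\|<\varepsilon_0\}$. Write $\nabla R_m(u)=\nabla R_0(u)+J(u)m$, where $J(u)$ is a $d\times M$ matrix. Then
\begin{equation}\label{fibre}
u(m+z)=u(m)\qquad\text{if }J(u(m))z=0\text{ and }m,\,m+z\in Q_0 .
\end{equation}

Let $\rho\le d$ be the largest rank of $J(u(m))$ on $Q_0$. By analyticity it is attained on a dense set, so it is attained at some $m$ with $\|m\|<\varepsilon_0/(M+1)$. At this point choose a $\rho\times\rho$ minor of largest absolute value, and let $G$ be its set of columns. (If $\rho=0$, take $G=\emptyset$ and the empty minor $1$.) By Cramer's rule, every other column is a combination of those in $G$ with coefficients in $[-1,1]$. Hence there is a kernel vector $z$ that equals $-m$ outside $G$ and has $\|z\|\le M\|m\|$.

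The point $m+z$ lies in $Q_0\cap\R^G$, and by \eqref{fibre} the chosen minor is nonzero there. Being analytic, the minor is nonzero on a dense subset of $Q_0\cap\R^G$. Choose such a point $x_0$ that has the signs of $\mu$ on $G$ and is small enough for Lemma \ref{realize}, for both $\mu$ and $\mu'$.

For $x\in\R^G$ near $x_0$, the columns in $G$ are a basis of the column space of $J(u(x))$, because $\rho$ is maximal. Let $C(x)$ be the analytic matrix that expresses the other columns in this basis. For $w$ indexed by the pairs outside $G$, put
\[
\Psi(x,w)=(x-C(x)w,\;w).
\]
The derivative of $\Psi$ at $(x_0,0)$ is invertible. So $\Psi$ is a diffeomorphism on a small product neighborhood $U\times V$ of $(x_0,0)$, and $u(\Psi(x,w))=u(x)$ by \eqref{fibre}.

Let $V_\mu$ and $V_{\mu'}$ be the nonempty open parts of $V$ in which $w$ has the signs of $\mu$ and of $\mu'$. If $U$ and $V$ are small, Lemma \ref{realize} shows that $\Psi(U\times V_\mu)$ and $\Psi(U\times V_{\mu'})$ give markets with these two means. For every $x\in U$, the read-out of $u(x)$ is wrong for at least one of the two means. For one of them, say $\mu$, this happens on a set $U'$ of positive outer measure. Then $\Psi(U'\times V_\mu)$ is the required set.

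If $d<M$, some pair is not in $G$. Place it in positions $k,k+1$ of $\mu$, and exchange its two means to get $\mu'$.
\end{proof}

Finally we return to one score per stock, with the usual read-out that buys the $k$ highest scores and sells the $k$ lowest. If such a loss is symmetric and differentiable, then $-\partial_i\Ls(0,y)=a(y(i))$ for some function $a$ of the position.

\begin{theorem}\label{reverse}
Let $N\ge4k+2$. Let $\Ls$ be a differentiable, shift-invariant, symmetric convex loss with one score per stock and $a(1)>a(N)$. For every $\mu$ there is a market with mean $\mu$ in which, at every minimizer of the risk, each stock bought has a lower expected return than each stock sold. The same two legs are chosen under all ranking laws close to that of this market.
\end{theorem}

\begin{proof}
Label the stocks so that $\mu_1>\dots>\mu_N$. With $\lambda=1+1/(2k)$, let
\[
b=(\underbrace{1,\dots,1}_{k+1},\ \underbrace{-\lambda,\dots,-\lambda}_{k},\ 0,\dots,0,\ \underbrace{\lambda,\dots,\lambda}_{k},\ \underbrace{-1,\dots,-1}_{k+1}).
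\]
The entries sum to zero, and all proper partial sums are positive. Put $m_{i,i+1}=b_1+\dots+b_i$, and give the other entries above the diagonal a small positive value. Then $m$ agrees with $\mu$, and its row sums $\tilde b_i$ are close to $b_i$. The $k$ largest row sums lie in the block marked $\lambda$, and the $k$ smallest lie in the block marked $-\lambda$. By Lemma \ref{realize}, it suffices to prove that for small $\eta>0$ every minimizer $f$ of $R_{\eta m}$ satisfies
\begin{equation}\label{order}
\tilde b_i>\tilde b_j\quad\Longrightarrow\quad f_i>f_j .
\end{equation}

Write $R_{\eta m}=R_0+\eta D$, where $D(f)=\sum_yq_m(y)\Ls(f,y)$. In \eqref{family}, pair each term $(y,l)$ with the term obtained by exchanging positions $l$ and $l+1$. The pairs not involving stock $i$ cancel in $\partial_iD(0)$, and the others telescope in $l$. This gives
\begin{equation}\label{gradient}
-\partial_iD(0)=\frac{a(1)-a(N)}{N(N-1)}\,\tilde b_i .
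\end{equation}

By shift invariance we may restrict to scores that sum to zero. There $R_0$ has bounded sublevel sets. Otherwise its recession cone would contain a nonzero vector and all its permutations, and these positively span the hyperplane. Then $R_0$ would be constant. Each $\Ls(\cdot,y)$ would be affine and nonnegative, hence constant, contrary to $a(1)>a(N)$.

Under any law near $p_0$, the risk lies between $R_0/2$ and $2R_0$. So minimizers exist and lie in a fixed compact set. As $\eta\to0$, the minimizers of $R_{\eta m}$ accumulate only at minimizers $f^0$ of $R_0$. By symmetry and convexity, $0$ also minimizes $R_0$. Each $\Ls(\cdot,y)$ is therefore affine on the segment $[0,f^0]$. Its gradient at the midpoint is a subgradient at both ends, so $\nabla D(f^0)=\nabla D(0)$. Gradients of differentiable convex functions are continuous. Hence $\nabla D(f)\to\nabla D(0)$ uniformly over the minimizers $f$ of $R_{\eta m}$.

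At such a minimizer, $\nabla R_0(f)=-\eta\nabla D(f)$. By \eqref{gradient}, if $\tilde b_i>\tilde b_j$ and $\eta$ is small, then $\partial_iR_0(f)>\partial_jR_0(f)$. For a symmetric convex function this forces $f_i>f_j$, which proves \eqref{order}. The strict inequalities persist under nearby laws, because minimizers stay in a compact set and their limits are minimizers.
\end{proof}

For ListFold, $a$ equals $\psi'(0)/\psi(0)$ on the top half of the positions and its negative on the bottom half. For ListMLE, $a(l)=1-\sum_{h\le l}1/(N-h+1)$. So Theorem \ref{reverse} applies to both. It also applies to the reversed ListMLE with its scores negated, and hence, with a common small $\eta$, to List2MLE.

\begin{remark}
Theorem \ref{reverse} also covers least squares between centered scores and centered negative ranks. Its minimizer is proportional to $f_i=\sum_j\E s_{ij}$, and sorting by $f$ maximizes the expected rank IC. If these scores are used as portfolio \emph{weights}, the expected profit is $\sum_{i<j}(\mu_i-\mu_j)\,\E s_{ij}$, which is positive in every market by \eqref{majority}. The negative profit appears when the scores are cut into two equally weighted legs.
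\end{remark}

\section{Conclusion}\label{conclusion}

In the market \eqref{market} the ranks determine the best long-short portfolio, yet a symmetric convex loss needs exactly $\binom N2$ outputs to recover it. No choice of transformation function that keeps ListFold convex can make it consistent for $N\ge4$, and no fixed number of additional scores per stock is enough as $N$ grows. By contrast, least squares on the returns themselves is consistent with one score per stock.

These are worst-case results. The markets we construct may have many regimes and large loadings, so the results do not contradict the reported backtests. They show that a guarantee for those methods needs assumptions beyond the agreement of pairwise majorities with expected returns.

Two questions remain open. Our lower bounds use random loadings, and we do not determine the required dimension for Gaussian markets with a single unknown covariance matrix. Also, if all outputs must be scores attached to single stocks, our bounds for two legs of size $k$ are $N-1$ and $2k(N-1)$ scores per stock. They have the same order for fixed $k$, but not for decile portfolios.

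\end{document}
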